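# The Limits of Boosting Accuracy Through Inference from One Round of Laplace Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to answer counting queries under $\epsilon$-differential privacy is to choose a query sequence, perturb it once with Laplace noise, and infer the desired answers. We show that this approach can be polynomially far from optimal, even when the queries and the inference are arbitrary nonlinear functions. On a histogram with $n$ cells and for every $\epsilon\le1$, there are counting workloads on which its worst-case squared error exceeds that of the best $\epsilon$-differentially private mechanism by a factor $\Omega(n^{1/3}/\log^2 n)$. For $\epsilon\le n^{-1/4}$ the factor is $\Omega(\sqrt n/\log^2 n)$. The latter exponent is exact: for every workload and every $\epsilon\le1$, linear queries with least squares inference come within a factor $O(\sqrt n)$ of the optimum.

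## 1. Introduction

Hay, Rastogi, Miklau and Suciu [11] proposed a three-step approach to private data analysis. The analyst selects a query sequence with low sensitivity, the data owner adds independent Laplace noise, and the analyst uses the structure of the sequence to remove some of that noise. The sequence may be linear, like their tree of interval counts $\mathbf H$, or nonlinear, like their sorted counts $\mathbf S$. They suggest that this approach may be a route to better noise distributions, and part of finding optimal mechanisms. We ask how close to optimal it can get.

Consider a survey in which each respondent has one of $n$ profiles, and each profile determines the replies to $d$ yes/no questions. An analyst wants all $d$ tallies. She can request the $n$ profile counts and sum them, with squared error of order $n/\epsilon^2$ per tally. She can instead request the tallies themselves, with error of order $d^2/\epsilon^2$. For interval counts, the lesson of [11] is that a well-chosen third sequence is far better than both.

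When profiles are assigned replies at random, there is plenty of room for such an improvement. The $K$-norm mechanism of Hardt and Talwar [9], which uses correlated noise, has error $O(d\log n/\epsilon^2)$ per tally. We show that, in the parameter ranges of Theorem 2, no third sequence improves on the obvious ones by more than a logarithmic factor.

**Overview of approach.** Near a given database, a query has a gradient with one entry per cell. A sparse gradient is almost orthogonal to a random workload, so it says little about the answers. A dense gradient uses up a large share of the sensitivity.

Two difficulties arise in turning this into a proof. The gradients of a nonlinear query change with the database. Databases are also integer vectors, so a query can depend on features such as parities that have no continuous counterpart. For small $\epsilon$ we interpolate the query and pay for the rounding. For constant $\epsilon$ that payment is too large. There we show that the Laplace mechanism is exactly a post-processing of Gaussian observations of the query's level sets, and we smooth the level sets instead.

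**Contributions.** Let $\mathrm{price}(n,\epsilon)$ be the largest ratio, over linear workloads on $n$ cells, between the best error of the three-step approach and the best error of any $\epsilon$-differentially private mechanism. Section 2 gives the formal definitions.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $n$ and all $0<\epsilon\le1$,*
$$\frac{c}{\ln^2 n}\,\max\Big\{n^{1/3},\ \min\{\sqrt n,\ \epsilon^{-2}\}\Big\}\ \le\ \mathrm{price}(n,\epsilon)\ \le\ C\sqrt n .$$
*The lower bound is witnessed by counting queries. In particular, $\mathrm{price}(n,\epsilon)=n^{1/2-o(1)}$ when $\epsilon\le n^{-1/4}$.*

The lower bound allows any number of queries of any form, and any inference, biased or not. It concerns a single round of noise, as in [11]. For constant $\epsilon$ we do not determine the exponent, which lies between $1/3$ and $1/2$.

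## 2. Background

A database is a vector of counts $x\in\mathbb N^n$, where $\mathbb N$ includes $0$. Two databases are neighbors if they differ by a standard basis vector $e_i$. A *workload* is a matrix $W\in\mathbb R^{d\times n}$ with columns $w_1,\dots,w_n$, and its true answer is $Wx$. A row with entries in $\{0,1\}$ is a counting query. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Differential Privacy

A mechanism $A$ is $\epsilon$-differentially private [6] if $\Pr[A(x)\in S]\le e^\epsilon\Pr[A(x')\in S]$ for all neighbors $x,x'$ and events $S$.

**Definition 2.1 (Error).** The error of $A$ on $W$ is $\sup_x\mathbb E\|A(x)-Wx\|_2^2$. Its infimum over $\epsilon$-differentially private mechanisms is $\mathrm{OPT}(W,\epsilon)$.

### 2.2 Strategies

A *query sequence* is any function $Q:\mathbb N^n\to\mathbb R^m$, for any finite $m$. Its *sensitivity* is the supremum of $\|Q(x)-Q(x')\|_1$ over neighbors. After rescaling, we may take this to be at most $1$.

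**Definition 2.2 (Strategy).** A strategy consists of a query sequence $Q$ of sensitivity at most $1$ and an arbitrary, possibly randomized, inference rule $D$. Its output is
$$D\big(Q(x)+\langle\mathrm{Lap}(1/\epsilon)\rangle^m\big),$$
where the $m$ Laplace variables are independent. The pair $(Q,D)$ may depend on $W$ and $\epsilon$, and may be drawn at random independently of $x$.

We write $\mathrm{LAP}(W,\epsilon)$ for the infimum of the error over strategies, and set
$$\mathrm{price}(n,\epsilon)=\sup_{W\ne0}\frac{\mathrm{LAP}(W,\epsilon)}{\mathrm{OPT}(W,\epsilon)},$$
where $W$ has $n$ columns and any number of rows.

**Example 1.** Both estimators of [11] are strategies: $\mathbf S$ with isotonic regression, and $\mathbf H$ with least squares. So is the baseline $\mathbf L$, which takes $Q(x)=x$ and $D(y)=Wy$. On $W\in\{\pm1\}^{d\times n}$ the baseline has error $2dn/\epsilon^2$.

## 3. Workloads That Resist Inference

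We first describe the hard workloads and then bound the accuracy of every strategy on them. All proofs are in the Appendix.

### 3.1 Spread Workloads

Throughout this section, $d$ is sufficiently large and $d\ln^2d\le n\le d^2$. Put $\tau=C_1\sqrt{\ln n}$, where $C_1\ge1$ is the absolute constant supplied by Proposition 1.

**Definition 3.1.** A matrix $W\in\{\pm1\}^{d\times n}$ is *spread* if

- (P1) $WW^{\mathsf T}\succeq(n/4)I$, and
- (P2) $\|Wa\|_2\le\tau\big(\|a\|_1+\sqrt d\,\|a\|_2\big)$ for every $a\in\mathbb R^n$.

**Proposition 1.** *For a suitable $C_1$, a uniformly random sign matrix is spread with probability at least $1-e^{-d}$.*

These workloads can be answered accurately. The next statement is the second-moment form of a bound in [9].

**Proposition 2.** *If $W$ is spread, then $\mathrm{OPT}(W,\epsilon)\le5\tau^2d^2/\epsilon^2$.*

### 3.2 Utility Analysis: the Accuracy of Any Strategy

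**Theorem 2.** *Let $W$ be spread and $0<\epsilon\le1$. Suppose that (a) $n\le d^{3/2}$, or (b) $\epsilon^2n\le d$. Then*
$$\mathrm{LAP}(W,\epsilon)\ \ge\ \frac{c\,dn}{\epsilon^2\ln n}.$$
*This holds even if error is measured only on databases with every count at most $4/\epsilon$.*

Under these conditions, $\mathbf L$ is the best strategy up to a factor $O(\log n)$.

**Example 2.** Take $n=d^2$ and $\epsilon\le d^{-1/2}$. Requesting the cells and requesting $Wx$ directly both give error $2d^3/\epsilon^2$. Every strategy has error $\Omega(d^3/(\epsilon^2\log d))$, while the optimum is $O(d^2\log d/\epsilon^2)$.

The proof hides a Gaussian vector in the database. Fix an integer $b\ge1$ and a scale $\alpha>0$. Draw $\theta\sim N(0,I_d)$ and put
$$x(\theta)=b\mathbf 1+\frac{\alpha}{n}W^{\mathsf T}\theta .$$
Obtain $X\in\mathbb Z^n$ by rounding each coordinate independently to an adjacent integer, without bias. The rounding variance of coordinate $i$ is at most $|x_i(\theta)-b|$, and $x_i(\theta)$ has standard deviation $\alpha\sqrt d/n$. Hence
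$$\mathbb E\sum_i\mathrm{Var}(X_i\mid\theta)\le\alpha\sqrt d. \tag{1}$$

We write $I(\cdot\,;\cdot)$ for mutual information in nats. The first lemma says that accurate answers must reveal much about $\theta$.

**Lemma 1.** *There is an absolute constant $\kappa>0$ with the following property. Let $W$ be spread and $\sqrt d/\kappa^2\le\alpha\le b\sqrt n/(2\tau)$. Suppose a randomized map $A:\mathbb Z^n\to\mathbb R^d$ satisfies $\mathbb E\|A(x)-Wx\|_2^2\le\kappa^2\alpha^2d$ for all $x\in\{0,\dots,2b\}^n$. Then $I(\theta;A(X))>d$.*

The next two lemmas limit what noisy queries reveal. In both, $W$ is spread, $Q:\mathbb Z^n\to\mathbb R^m$ is bounded, and $Y=Q(X)+\langle\mathrm{Lap}(1)\rangle^m$.

**Lemma 2.** *If $Q$ has sensitivity at most $\epsilon$, then*
$$I(\theta;Y)\le C\Big(\epsilon\tau\alpha+\epsilon^2\tau^2\alpha^2\frac dn+\epsilon^2\alpha\sqrt d\Big).$$

The three terms account for dense gradients, sparse gradients and rounding. The last one is the reason for condition (b). The next bound has no such term.

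**Lemma 3.** *If $Q$ has sensitivity at most $1$, then*
$$I(\theta;Y)\le\frac d2+C\tau^2\alpha^2\Big(\frac dn+\frac1{\sqrt d}\Big).$$

Lemma 3 rests on the following exact representation, which replaces a query of arbitrary range by indicator functions.

**Lemma 4.** *Let $B$ be a standard two-sided Brownian motion. There is a randomized rule, not depending on $q\in\mathbb R$, that turns the process*
$$U(s)=3\int_0^s\mathbf 1\{r\le q\}\,dr+B(s),\qquad s\in\mathbb R,$$
*into a variable distributed exactly as $q+\mathrm{Lap}(1)$.*

## 4. A Strategy for Every Workload

The loss never exceeds order $\sqrt n$, and the inference method of [11] suffices to achieve this.

**Theorem 3.** *Let $W$ have $n$ columns and let $0<\epsilon\le1$. If some $\epsilon$-differentially private mechanism has error $E$ on $W$, then a strategy with real linear queries and least squares inference has error at most $C\sqrt n\,E$.*

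The proof extracts a factorization of $W$ from the given mechanism. Half of the sensitivity is spent on the $\lceil\sqrt n\rceil$ most important directions of that factorization, and the other half on the cell counts.

## 5. Related Work

Hay et al. [11] show that, for the fixed sequence $\mathbf H$, their inference is optimal among linear unbiased estimators. The matrix mechanism [16] also optimizes the sequence, among linear ones. Lower bounds for that class include the spectral bound of Li and Miklau [17] and recent bounds for prefix counts [2, 4]. For prefix counts, tree-based mechanisms are now known to be asymptotically optimal among all private mechanisms [3, 10]. Our results show that this success does not extend to general workloads.

The closest work is that of Hardt and Talwar [9]. They determine the optimal error for random sign workloads and show that it beats the two obvious Laplace strategies. Their results leave open whether another query sequence, followed by inference, could do as well. Theorem 2 rules this out. We know of no earlier separation for linear workloads that allows both nonlinear queries and arbitrary inference. A related question, whether adaptive noise addition can solve private selection, was posed by Steinke [19]. Leeman and Manurangsi [15] give a nearly optimal algorithm for it with Gaussian noise.

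Several of our tools are borrowed. The simplex calculation in Proposition 2 follows Klartag and Kozma [12], and the block decomposition in Proposition 1 is standard in compressed sensing [5]. Bounding mutual information by Fisher information through a log-Sobolev inequality is developed in [1]. Our smoothing of indicators is modeled on Ledoux's proof of Buser's inequality [14]. Lemma 4 uses the fact, familiar from gradual release [13], that a Laplace variable can be widened by adding independent noise. That accurate private mechanisms imply good factorizations is known from Edmonds, Nikolov and Ullman [7]. We include a short proof of the version we need, in the style of the van Trees inequality.

## 6. Conclusions

Choosing queries well and reasoning about their noisy answers cannot always replace correlated noise. With one round of Laplace noise and $\epsilon\le n^{-1/4}$, the worst-case loss in squared error is $\sqrt n$ up to logarithmic factors. The loss remains polynomial for every $\epsilon\le1$. We leave open the exact exponent at constant $\epsilon$, and our lower bounds do not cover analysts who choose later queries after seeing earlier answers.

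## References

[1] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

[2] P. Arkhipov, N. Kalinin. Improved error bounds for pure differentially private continual counting via matrix factorization. arXiv:2607.08963.

[3] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

[4] A. Bhowmik, M. Hasan. Costs of arbitrary real matrix factorizations for pure-DP continual counting. arXiv:2607.28703.

[5] E. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.

[6] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[7] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

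[8] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

[9] M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[10] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

[11] M. Hay, V. Rastogi, G. Miklau, D. Suciu. Boosting the accuracy of differentially private histograms through consistency. *PVLDB*, 2010. arXiv:0904.0942.

[12] B. Klartag, G. Kozma. On the hyperplane conjecture for random convex sets. *Israel J. Math.*, 2009.

[13] F. Koufogiannis, S. Han, G. Pappas. Gradual release of sensitive data under differential privacy. *J. Privacy and Confidentiality*, 2016.

[14] M. Ledoux. A simple analytic proof of an inequality by P. Buser. *Proc. AMS*, 1994.

[15] E. Leeman, P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. arXiv:2511.06871.

[16] C. Li, M. Hay, V. Rastogi, G. Miklau, A. McGregor. Optimizing linear counting queries under differential privacy. *PODS*, 2010.

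[17] C. Li, G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. *ICDT*, 2013.

[18] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[19] T. Steinke. Open problem: Selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.

[20] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[21] Y.-C. Yao. Approximating the distribution of the maximum likelihood estimate of the change-point in a sequence of independent random variables. *Ann. Statist.*, 1987.

## Appendix: Proofs

We use the data processing inequality freely. We also use the standard bound $I(X;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|X}\,\|\,\nu)$, which holds for every fixed law $\nu$.

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* By [20, Theorem 5.39], the singular values of an $N\times d$ random sign matrix all lie within $C\sqrt d+t$ of $\sqrt N$, except with probability $2e^{-ct^2}$. Taking $N=n$ and $t=\sqrt n/4$ gives (P1).

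Next take $N=d$, let $t$ be a large multiple of $\sqrt{d\ln n}$, and apply a union bound over at most $n^d$ sets of columns. Every $d$-column submatrix of $W$ then has operator norm at most $\tau\sqrt d$. For large $d$, the total failure probability is at most $e^{-d}$.

Given $a$, sort its entries by decreasing magnitude and split them into blocks $a^{(1)},a^{(2)},\dots$ of size $d$, the last possibly smaller. Then $\|a^{(r+1)}\|_2\le\|a^{(r)}\|_1/\sqrt d$. Hence
$$\|Wa\|_2\le\tau\sqrt d\sum_r\|a^{(r)}\|_2\le\tau\big(\sqrt d\,\|a\|_2+\|a\|_1\big).\qquad\blacksquare$$

*Proof of Proposition 2.* Let $K=\mathrm{conv}\{\pm w_i\}$, which has full dimension by (P1). The $K$-norm mechanism outputs $Wx+rz$, where $z$ is uniform in $K$ and $r$ is an independent Gamma variable with shape $d+1$ and scale $1/\epsilon$. It is $\epsilon$-differentially private [9], and $\mathbb Er^2=(d+1)(d+2)/\epsilon^2$.

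Partition $K$, up to a null set, into simplices $\mathrm{conv}\{0,v_1,\dots,v_d\}$, where the $v_t$ are linearly independent signed columns of $W$. A uniform point in such a simplex has
$$\mathbb E\|z\|_2^2=\frac{\|\sum_tv_t\|_2^2+\sum_t\|v_t\|_2^2}{(d+1)(d+2)}.$$
By (P2), $\|\sum_tv_t\|_2\le2\tau d$. The error is therefore at most $(4\tau^2+1)d^2/\epsilon^2$. $\blacksquare$

### A.2 Proof of Lemma 1

Define $\kappa$ by $24\kappa\sqrt e=e^{-3}$. Each $x_i(\theta)$ has standard deviation at most $b/(2\tau)$. So $X\in\{0,\dots,2b\}^n$ except with probability $2ne^{-2\tau^2}\le2/n\le1/9$. By (1),
$$\mathbb E\|W(X-x(\theta))\|_2^2\le\alpha d^{3/2}\le\kappa^2\alpha^2d.$$
Two applications of Markov's inequality now show that, with probability at least $2/3$, both $\|A(X)-WX\|_2$ and $\|W(X-x(\theta))\|_2$ are at most $3\kappa\alpha\sqrt d$.

Set $\hat\theta=(\alpha WW^{\mathsf T}/n)^{-1}(A(X)-bW\mathbf 1)$. By (P1),
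$$\|\hat\theta-\theta\|_2\le\frac4\alpha\|A(X)-Wx(\theta)\|_2 .$$
Thus the event $\|\hat\theta-\theta\|_2\le24\kappa\sqrt d$ has probability at least $2/3$.

A ball of radius $r\sqrt d$ has volume at most $(2\pi e)^{d/2}r^d$, so its Gaussian measure is at most $(r\sqrt e)^d$. Under the product of the marginals of $\theta$ and $\hat\theta$, the same event therefore has probability at most $e^{-3d}$. Data processing applied to its indicator gives
$$I(\theta;A(X))\ge\tfrac23\cdot3d-\ln2>d.\qquad\blacksquare$$

### A.3 Proof of Lemma 2

The divergence between unit Laplace laws whose centers differ by $u$ is
$$h(u)=|u|-1+e^{-|u|}\le\min\{|u|,u^2/2\}.$$
The function $h$ is even and convex. Its derivative is concave on $[0,\infty)$ and vanishes at $0$, so $h(2u)\le4h(u)$. It follows that $h(u+v)\le2h(u)+v^2$.

For real $x$, let $\bar Q(x)$ be the expected value of $Q$ at the independent unbiased rounding of $x$. This function is Lipschitz, and it is multilinear on each unit cube. Put $F(\theta)=\bar Q(x(\theta))$. Comparing with Laplace noise centered at $\mathbb EF$ gives
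$$I(\theta;Y)\le I(X;Y)\le2\sum_j\mathbb E\,h(F_j-\mathbb EF_j)+\mathbb E\|Q(X)-F(\theta)\|_2^2. \tag{2}$$

**The rounding term.** Changing one rounded coordinate moves $Q$ by at most $\epsilon$ in $\ell_1$, and hence in $\ell_2$. The Efron–Stein inequality and (1) bound the last term of (2) by $\epsilon^2\alpha\sqrt d$.

**The smooth term.** The Maurey–Pisier inequality [18] states that, for convex $h$, Lipschitz $F_j$ and an independent copy $\theta'$ of $\theta$,
$$\mathbb E\,h(F_j-\mathbb EF_j)\le\mathbb E\,h\big(\tfrac\pi2\langle\nabla F_j(\theta),\theta'\rangle\big).$$
Integrating over $\theta'$ bounds the right side by $C\,\mathbb E\min\{u_j,u_j^2\}$, where $u_j=\|\nabla F_j(\theta)\|_2$.

Almost surely no coordinate of $x(\theta)$ is an integer. Then $\nabla F_j=(\alpha/n)Wa_j$, with $a_j=\nabla\bar Q_j(x(\theta))$. Each partial derivative of $\bar Q$ is an average of differences of $Q$ across neighbors. So $\sum_j|a_j[i]|\le\epsilon$ for every $i$, which gives
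$$\sum_j\|a_j\|_1\le\epsilon n,\qquad\sum_j\|a_j\|_2^2\le\epsilon^2n.$$

For nonnegative numbers with $u\le s+t$, we have $\min\{u,u^2\}\le2s+4t^2$. Thus (P2) yields
$$\sum_j\min\{u_j,u_j^2\}\le\sum_j\Big(\frac{2\alpha\tau}{n}\|a_j\|_1+\frac{4\alpha^2\tau^2d}{n^2}\|a_j\|_2^2\Big)\le2\epsilon\tau\alpha+4\epsilon^2\tau^2\alpha^2\frac dn.$$
Substituting into (2) proves the lemma. $\blacksquare$

### A.4 Proof of Lemma 4

Let $\hat q$ maximize $U(s)-3s/2$. By Brownian scaling, $\hat q-q$ has the law of $T/9$, where $T$ maximizes $B(t)-|t|/2$. The density of $T$ is known [21] to be
$$g(t)=\tfrac32e^{|t|}\,\Phi\big(-\tfrac32\sqrt{|t|}\big)-\tfrac12\,\Phi\big(-\tfrac12\sqrt{|t|}\big),$$
where $\Phi$ is the standard normal distribution function.

For $a>0$ and $t\ge0$,
$$\Phi(-a\sqrt t)=\frac{a}{2\sqrt2\,\pi}\int_{a^2/2}^\infty\frac{e^{-\lambda t}}{\lambda\sqrt{\lambda-a^2/2}}\,d\lambda .$$
Indeed, both sides vanish at infinity and have the same derivative in $t$. Applying this with $a=3/2$ and $a=1/2$ gives
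$$g(t)=\int_{1/8}^\infty e^{-\lambda|t|}\,\frac{\sqrt{\lambda-1/8}}{\sqrt2\,\pi\,\lambda(\lambda+1)}\,d\lambda .$$
So $T/9$ is a mixture of centered Laplace laws, all of scale less than $1$.

Let $\varphi$ be the characteristic function of any such mixture. We claim that $\psi(\omega)=1/\big((1+\omega^2)\varphi(\omega)\big)$ is also a characteristic function.

First take a finite mixture. With $u=\omega^2$, write $\varphi=\sum_{r=1}^N\pi_r/(1+u/t_r)$, where $\pi_r>0$ and $1<t_1<\dots<t_N$. As a rational function of $u$, this has positive residues. Its $N-1$ zeros are therefore points $-z_r$ with $t_r<z_r<t_{r+1}$. Setting $z_0=1$, we obtain
$$\psi=\prod_{r=1}^N\frac{1+u/t_r}{1+u/z_{r-1}}=\prod_{r=1}^N\left[\frac{z_{r-1}}{t_r}+\Big(1-\frac{z_{r-1}}{t_r}\Big)\frac1{1+u/z_{r-1}}\right].$$
Each factor is the characteristic function of a mixture of a point mass and a Laplace law. A general mixture is a weak limit of finite ones. Since $\varphi$ is positive and continuous, Lévy's continuity theorem proves the claim.

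Add to $\hat q$ an independent variable with characteristic function $\psi$. The total noise then has characteristic function $1/(1+\omega^2)$, which is that of $\mathrm{Lap}(1)$. $\blacksquare$

### A.5 Proof of Lemma 3

**Step 1: pass to level sets.** Shift $Q$ so that its coordinates lie in some interval $[0,R]$. Give $\Omega=\{1,\dots,m\}\times[0,R]$ the product of counting and Lebesgue measure. Define $f_x(j,s)=\mathbf 1\{s\le Q_j(x)\}$. Then
$$\|f_x-f_{x'}\|_{L^1}=\|Q(x)-Q(x')\|_1\le\|x-x'\|_1. \tag{3}$$

Let $U=3f_X+\xi$, where $\xi$ is Gaussian white noise on $\Omega$. For $s$ outside $[0,R]$ the indicator does not depend on $x$, so observations there can be simulated. Lemma 4, applied to each $j$, shows that $Y$ can be generated from $U$. Hence $I(\theta;Y)\le I(\theta;U)$.

**Step 2: smooth the level sets.** Put $k=d/36$ and $\delta=k/n$. Let $Z_i^+,Z_i^-$, for $i\le n$, be independent Poisson variables of mean $\delta$. Set $Z=Z^+-Z^-$ and $\ell_x=\mathbb Ef_{x+Z}$. Both $f_x$ and $\ell_x$ take values in $[0,1]$, so (3) gives
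$$\|f_x-\ell_x\|_{L^2}^2\le\|f_x-\ell_x\|_{L^1}\le\mathbb E\|Z\|_1\le2k. \tag{4}$$

Fix $x\in\mathbb Z^n$ and signs $\sigma\in\{\pm1\}^n$, and let $a_i=\ell_{x+\sigma_ie_i}-\ell_x$. We claim that
$$|a_i|\le1,\qquad\|a_i\|_{L^1}\le1,\qquad\sum_i|a_i(\omega)|\le\frac n{\sqrt k}\quad\text{for all }\omega\in\Omega. \tag{5}$$
The first bound is immediate, and the second follows from (3).

For the third, a Poisson variable $N$ of mean $\delta$ satisfies $\mathbb E\,\phi(N+1)=\mathbb E[\phi(N)N/\delta]$ for bounded $\phi$. With $s_i\in\{\pm1\}$ the sign of $a_i(\omega)$, this gives
$$\sum_i|a_i(\omega)|=\mathbb E\Big[f_{x+Z}(\omega)\sum_is_i\big(Z_i^{\sigma_i}/\delta-1\big)\Big].$$
The inner sum has mean zero and variance $n/\delta=n^2/k$. Cauchy–Schwarz completes the proof of (5).

**Step 3: split the observation.** With independent white noises $\xi_1,\xi_2$, put
$$U_1=3\ell_X+\xi_1/\sqrt2,\qquad U_2=3(f_X-\ell_X)+\xi_2/\sqrt2 .$$
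We may take $U=U_1+U_2$. Given $X$, the variable $U_2$ is independent of $(\theta,U_1)$. The chain rule and (4) give
$$I(\theta;U)\le I(\theta;U_1)+I(X;U_2)\le I(\theta;U_1)+9\,\mathbb E\|f_X-\ell_X\|_{L^2}^2\le I(\theta;U_1)+\frac d2. \tag{6}$$

**Step 4: compare neighboring databases.** Let $p_x$ be the density of $U_1$ given $X=x$, relative to the law of the noise alone. All integrals of densities below are with respect to that law. For $x,\sigma$ as in Step 2, define
$$L_i=p_{x+\sigma_ie_i}/p_x,\qquad V_{x,\sigma}=\sum_i\sigma_iw_i(L_i-1).$$
Under $p_x$, these Gaussian likelihood ratios satisfy $\mathbb EL_i=1$ and $\mathbb EL_iL_{i'}=\exp(18\langle a_i,a_{i'}\rangle)$. Expanding the exponential gives
$$\int p_x\|V_{x,\sigma}\|_2^2=\sum_{r\ge1}\frac{18^r}{r!}\int_{\Omega^r}\|Wv_r\|_2^2,$$
where $v_r(\omega_1,\dots,\omega_r)\in\mathbb R^n$ has $i$th entry $\sigma_i\prod_{t\le r}a_i(\omega_t)$.

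By (5), every inner product $\langle|a_i|,|a_{i'}|\rangle$ is at most $1$. Therefore
$$\int_{\Omega^r}\|v_r\|_2^2=\sum_i\|a_i\|_{L^2}^{2r}\le n$$
and
$$\int_{\Omega^r}\|v_r\|_1^2=\sum_{i,i'}\langle|a_i|,|a_{i'}|\rangle^r\le\int_\Omega\Big(\sum_i|a_i|\Big)^2\le\frac{n^2}{\sqrt k}.$$
Applying (P2) at each point of $\Omega^r$, we conclude that
$$\int p_x\|V_{x,\sigma}\|_2^2\le2e^{18}\tau^2\Big(dn+\frac{n^2}{\sqrt k}\Big). \tag{7}$$

**Step 5: bound the remaining information.** The density of $U_1$ given $\theta$ is $\bar p_\theta=\mathbb E[p_X\mid\theta]$. It is positive, continuous and piecewise multilinear in $x(\theta)$.

Suppose no coordinate of $x(\theta)$ is an integer. Let $\sigma_i=+1$ if $X_i$ was rounded down, and $\sigma_i=-1$ otherwise. In either case, $\sigma_i(p_{X+\sigma_ie_i}-p_X)$ is the density with coordinate $i$ rounded up minus the density with it rounded down. Hence
$$\nabla_\theta\bar p_\theta=\frac\alpha n\,\mathbb E\big[p_XV_{X,\sigma}\mid\theta\big].$$
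Cauchy–Schwarz and (7) give
$$\int\frac{\|\nabla_\theta\bar p_\theta\|_2^2}{\bar p_\theta}\le C\tau^2\alpha^2\Big(\frac dn+\frac1{\sqrt d}\Big). \tag{8}$$

The Gaussian log-Sobolev inequality [8] states that, for positive, integrable, locally Lipschitz $\phi(\theta)$,
$$\mathbb E\big[\phi\ln(\phi/\mathbb E\phi)\big]\le\tfrac12\,\mathbb E\big[\|\nabla\phi\|_2^2/\phi\big].$$
Apply it to $\theta\mapsto\bar p_\theta(u)$ and integrate over the observation $u$. The left side becomes $I(\theta;U_1)$, and (8) bounds the right side. Combining this with (6) proves the lemma. $\blacksquare$

### A.6 Proof of Theorem 2

Multiply the noisy answers of the strategy by $\epsilon$. The noise is then $\mathrm{Lap}(1)$, and the query, which we again call $Q$, has sensitivity at most $\epsilon$.

Once $b$ is chosen, we evaluate queries after clamping each coordinate to $[0,2b]$. This gives a bounded function on $\mathbb Z^n$, does not increase sensitivity, and changes nothing on $\{0,\dots,2b\}^n$. If $(Q,D)$ is random, we apply Lemmas 2 and 3 conditionally on it, which is valid because it is independent of $(\theta,X)$.

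Below, $c_0\le1/2$ is a sufficiently small absolute constant. The assumption $d\ln^2d\le n\le d^2$ ensures that $c_0\sqrt n/\tau\ge\sqrt d/\kappa^2$ for large $d$.

*Case (b).* Take $b=\lceil1/\epsilon\rceil$ and $\alpha=c_0\sqrt n/(\tau\epsilon)$. Since $n\le d^2$ and $\epsilon^2n\le d$, Lemma 2 gives
$$I(\theta;Y)\le C\big(c_0\sqrt n+c_0^2d+c_0\epsilon\sqrt{nd}\big)\le d.$$
By Lemma 1 and data processing, some database with counts at most $2b\le4/\epsilon$ has error greater than $\kappa^2c_0^2\,dn/(\tau^2\epsilon^2)$.

*Case (a).* Let $M=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. The query $x\mapsto Q(Mx)$ has sensitivity at most $1$. Dividing the inferred answer by $M$ estimates $Wx$, and divides the squared error by $M^2$.

For this query take $b=1$ and $\alpha=c_0\sqrt n/\tau$. Since $n\le d^{3/2}$, Lemma 3 gives
$$I(\theta;Y)\le\frac d2+Cc_0^2\Big(d+\frac n{\sqrt d}\Big)\le d.$$
By Lemma 1, the original strategy has error greater than $M^2\kappa^2c_0^2\,dn/\tau^2$ on some database with counts at most $2M\le2/\epsilon$. $\blacksquare$

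### A.7 Proof of Theorem 3

**A factorization.** Let $A$ be the given mechanism, with $E<\infty$. Privacy makes its output laws mutually absolutely continuous, so they have positive densities $p_x$ relative to a common measure.

Put $\gamma=e^{-\epsilon^2}$. In this proof, let $X$ have independent coordinates with $\Pr[X_i=t]=(1-\gamma)\gamma^t$ for $t\ge0$. Write $Y=A(X)$, and define
$$S_i=\begin{cases}1,&X_i=0,\\[2pt]1-\dfrac{p_{X-e_i}(Y)}{\gamma\,p_X(Y)},&X_i\ge1.\end{cases}$$
Privacy gives $\mathbb ES_i^2\le(1-\gamma)+(e^{2\epsilon}-1)^2\le49\epsilon^2$.

Shifting the sum over $X_i$ by one shows that
$$\mathbb E[(Y-WX)(1-S_i)]=\mathbb E[Y-W(X+e_i)].$$
Hence $\mathbb E[(Y-WX)S_i]=w_i$.

Take an orthonormal basis $u_1,u_2,\dots$ of the span of the $S_i$ in $L^2$. Let $F$ have columns $\mathbb E[(Y-WX)u_t]$, and let $G_{ti}=\mathbb E[u_tS_i]$. Then $W=FG$. Bessel's inequality gives $\|F\|_{\mathrm F}^2\le E$, and every column of $G$ has Euclidean norm at most $7\epsilon$. By rotating the basis, we may assume that the columns of $F$ are orthogonal with nonincreasing norms.

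**The strategy.** Put $k=\lceil\sqrt n\rceil$. Write $W=F_1G_1+F_2G_2$, where the first term uses the first $k$ basis vectors, or all of them if there are fewer. Then $\|F_2\|_{\mathrm{op}}^2\le E/k$. The query sequence
$$Q(x)=\Big(\frac{G_1x}{14\epsilon\sqrt k},\ \frac x2\Big)$$
has sensitivity at most $1$.

From its noisy answers $(y_1,y_2)$, form $14\epsilon\sqrt k\,F_1y_1+2F_2G_2y_2$. This is a linear unbiased estimate of $Wx$. Each noise coordinate has variance $2/\epsilon^2$, so the error is
$$392k\|F_1\|_{\mathrm F}^2+\frac8{\epsilon^2}\|F_2G_2\|_{\mathrm F}^2\le392\Big(k+\frac nk\Big)E\le1176\sqrt n\,E.$$
By the Gauss–Markov theorem, least squares inference is at least as accurate. $\blacksquare$

### A.8 Proof of Theorem 1

The upper bound follows from Theorem 3.

For the lower bound, put $\rho=\max\{n^{1/3},\min\{\sqrt n,\epsilon^{-2}\}\}$ and $d=\lceil n/\rho\rceil$. For large $n$ we have $d\ln^2d\le n\le d^2$ and $n/d\ge\rho/2$. If $\rho=n^{1/3}$, condition (a) of Theorem 2 holds. Otherwise $\rho\le\epsilon^{-2}$, and condition (b) holds.

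Take a spread $W$ from Proposition 1. Form the counting workload $W'$ with two queries for each row of $W$, one counting its $+1$ cells and one counting its $-1$ cells.

Subtracting paired answers turns a strategy for $W'$ into a strategy for $W$ with at most twice the error. By Theorem 2,
$$\mathrm{LAP}(W',\epsilon)\ge\frac{c\,dn}{\epsilon^2\ln n}.$$

The answers to $W'$ are $\big(\sum_ix_i\pm(Wx)_j\big)/2$. Release $Wx$ by Proposition 2 and $\sum_ix_i$ by the Laplace mechanism, each with privacy parameter $\epsilon/2$. This gives
$$\mathrm{OPT}(W',\epsilon)\le\frac{Cd^2\ln n}{\epsilon^2}.$$
The ratio of the two bounds is at least $c\rho/\ln^2n$. $\blacksquare$
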